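# StandIn: Exact Online Unlearning for Unmodified Single-Pass Training, with Average Gradient Cost Set by the Entropy of the Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Online unlearning removes a sample while training is still running. Known methods that provably beat replay assume a stable loss landscape, or alter the learner by adding noise, rounding coarsely, or sharding. We show that none of this is needed when the updates carry few bits. We present StandIn, which unlearns exactly from an unmodified single pass over shuffled data, for any loss, any optimizer, and any request chosen independently of the run. It gives the affected update a new explanation by a batch without the deleted sample, and a queue of likelihood ratios decides whether the run can be kept. While a constant fraction of the data is unseen, its expected cost, averaged over the deleted sample, is $O(B+\mathcal H)$ gradient evaluations. Here $B$ is the batch size and $\mathcal H$ is the entropy of the update sequence. The remaining computation is exponential in general, and polynomial for updates of logarithmically many bits. If training uses Gaussian sample weights, it is always polynomial, and the summed effective dimension of the batch gradients replaces $\mathcal H$. An oracle lower bound shows that the entropy term is optimal in the worst case up to a logarithm, even for approximate unlearning with amortized preprocessing.

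## 1. Introduction

Large models are often trained by one pass over a shuffled corpus, and a removal request may arrive before the pass ends. Xu et al. (2026) study this setting. Their method, LMCleaner, logs the trajectory, propagates the influence of the affected mini-batch through a short window, and covers the remainder with Gaussian noise. Benign members of the batch are learned again later.

Their aim is cheap certified deletion from ordinary non-convex training. Three obstacles remain. 1) Their truncation bound assumes that every mini-batch objective is strongly convex. Without contraction, a small deviation can grow until two trajectories are unrelated. 2) Their certificate compares against a noisy retrained model, and their low-noise variant assumes a public subspace that nearly contains the error. 3) The error from re-learning benign samples is bounded only by assumption.

We approach these obstacles through an observation of Xu et al.: the samples of a batch act only through one shared update. If that update has fewer bits than the batch has samples, many other batches produce the same update. During training, the unseen data supplies such batches. Substituting one leaves every later parameter unchanged, however unstable the dynamics are.

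Substitution alone is not unlearning, because the run remains slightly more likely than it would be without the deleted sample. Our main task is to remove this bias exactly while reading little of the log.

Our contributions are as follows. They concern single-pass shuffled training and requests chosen independently of the run.

- **Exact deletion from unmodified training.** While a constant fraction of the data is unseen, deleting a uniformly random sample takes $O(B+\mathcal H)$ expected gradient evaluations (Theorem 5.2). After $T$ steps with $b$-bit updates, this is an $O(1/T+b/B)$ fraction of retraining. Exactness holds for every sample. The other computation is polynomial in the corpus size and $2^b$.

- **A general coupling.** When one uniformly random step of a sequential process is altered, we undo the alteration exactly using only step samplers and likelihood ratios. The probability of changing the run is within a logarithmic factor of optimal on every instance (Theorem 5.1).

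- **Subspace noise without a public subspace.** With Gaussian sample weights, deletion runs in expected polynomial time. Its average cost depends on the effective dimension of the batch gradients (Theorem 5.5).

- **A lower bound.** For plain SGD on certain smooth losses, an entropy budget $h$ forces $\Omega(h/\log N)$ amortized oracle calls per request, where $N$ is the corpus size and $T\log_2N\le h\le N\log_2 N$ (Theorem 5.6).

The saving for unmodified training requires $\mathcal H\ll TB$. Our bound gives no saving for dense updates of a billion-parameter model. It does for zeroth-order training (Malladi et al., 2023) with $B\gg b$, where an update is one $b$-bit scalar whatever the model size.

## 2. Related Work

Exact methods usually design the learner for deletion. SISA shards the data (Bourtoule et al., 2021). Ginart et al. (2019) and Tavory et al. (2026) use quantization so that a deletion rarely changes the relevant statistics. Ullah et al. (2021) introduced exact unlearning by coupling training runs. Their noise-free method recomputes when the deleted point was sampled, and their other method adds Gaussian noise. Ullah and Arora (2023) use tree-structured noise. For $n$ samples, $p$ parameters and smooth convex losses, they obtain excess risk $\tilde O(n^{-1/2}+\sqrt p/(\rho n))$ at deletion cost $\tilde O(\rho n)$. Yin et al. (2026) give a Gaussian-noise coupling for federated zeroth-order training. Our main theorem leaves the learner unchanged, and it allows an update to change whenever any one sample changes.

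Approximate methods certify indistinguishability from a noisy reference (Guo et al., 2020). Koloskova et al. (2025) handle non-convex models by noisy fine-tuning. Dolgova and Stich (2026) inject noise one subspace at a time, and Heinzler et al. (2026) calibrate it to the retained data.

Thudi et al. (2022) observed that a training log can be approximately *forged* using other batches, and Baluta et al. (2023) give conditions that rule out exact forgery. These works ask whether another explanation of a log exists. We need the new log to have exactly the retraining distribution.

Several of our tools are known. Pairing real and unused samples is the supersample device of Steinke and Zakynthinou (2020). Our queue follows the recursion of Lindley (1952) and is inspired by extra-head schemes (Liggett, 2002; Holroyd and Peres, 2005). Related ideas appear in block verification for speculative decoding (Sun et al., 2025) and in the lazy parenthesis matching of *Sample-Only Coupling with a Retained Draw* (arXiv:2612.50499). Wu et al. (2020) study Gaussian sample weights in optimization, and Blocki et al. (2012) use random combinations of data rows for privacy.

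## 3. Preliminaries and Problem Definition

### 3.1. Preliminaries

The dataset $D$ has $N$ distinguishable samples. At step $t$, the learner draws an ordered batch $S_t$ of $B$ samples uniformly without replacement from those not yet used. It computes

$$y_t=F_t\Big(y_{<t};\,\big(g_t(z;\theta^{[t-1]})\big)_{z\in S_t}\Big),\qquad \theta^{[t]}=\Theta_t(y_{\le t})\in\mathbb R^p. \tag{1}$$

We call $y_t$ the *update* and $g_t$ the *gradient oracle*. The maps $g_t,F_t,\Theta_t$ are arbitrary, so (1) covers SGD, Adam, clipping, compression and zeroth-order methods. Randomness other than the shuffle is fixed and absorbed into these maps.

A request arrives after $T$ steps, when $n=TB<N$ samples have been used. The *log* is $(S_t,y_t)_{t\le T}$, and $\mathcal R(D)$ denotes its law. We write $\mathcal H$ for the Shannon entropy, in bits, of $(y_1,\dots,y_T)$ under $\mathcal R(D)$. If each update has $b$ bits, then $\mathcal H\le bT$.

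For probability measures we use $\mathrm{Hel}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

### 3.2. Exact and Certified Unlearning

**Definition 3.1.** An algorithm *unlearns exactly* if, for every $D$ and $z\in D$, it maps a log with law $\mathcal R(D)$ to a log with law $\mathcal R(D\setminus\{z\})$.

The log determines the model and the optimizer state. By induction, exactness extends to any fixed schedule of requests interleaved with further training, as long as data remains.

For the lower bound we use a weaker notion. An output model is *$(\varepsilon,\delta)$-certified* if the probability of every event is at most $e^\varepsilon$ times its probability under retraining, plus $\delta$, and conversely.

### 3.3. Problem Definition

We seek exact unlearning with few calls to the gradient oracle. Retraining takes $n$ calls, and rolling back to a uniformly random used sample takes $\Theta(n)$ on average. We report other computation separately.

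## 4. Design of StandIn

If the target $z$ is unused, the log already has the retraining law, and we only remove $z$ from the unseen data. Otherwise $z$ occupies position $i$ of batch $J$. Given that $z$ is used, $(J,i)$ is uniform on $[T]\times[B]$.

### 4.1. Mini-Batch Substitution

**Key Insight.** An update of low entropy cannot reveal many independent choices about who is in its batch.

Let $m=\min\{B,\lceil (N-n)/T\rceil\}$, and choose a uniformly random set $C$ of $m$ positions containing $i$. Each step $t$ receives a *pool*:

- A position outside $C$ holds its logged sample.
- A position in $C\setminus\{i\}$ holds its logged sample and a new unseen sample, in random order.
- Position $i$ holds its logged sample if $t\ne J$, and a new unseen sample if $t=J$.

New samples are drawn uniformly without replacement when first needed. At most $T(m-1)+1\le N-n$ are required, and no pool contains $z$.

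A selector $c\in\{0,1\}^{C\setminus\{i\}}$ picks one sample from each pair and so defines a batch $S_t(c)$. Let $S_t^z(c)$ be that batch with $z$ put in position $i$. Given the logged history $y_{<t}$, define

$$L_t=\frac{\#\{c:\ S_t^z(c)\text{ produces }y_t\}}{\#\{c:\ S_t(c)\text{ produces }y_t\}}\in[0,\infty]. \tag{2}$$

All candidates use gradients at the same parameters. Thus $L_t$ costs $B+m\le2B$ oracle calls.

### 4.2. Likelihood Queue

**Key Insight.** The target could equally well have appeared at any step. Excess likelihood at step $J$ can therefore be offset by missing likelihood at later steps.

Think of step $t$ as bringing $L_t$ units of work to a server with capacity one per step. The backlog and the idle capacity are

$$W_0=0,\qquad W_t=(W_{t-1}+L_t-1)_+,\qquad I_t=(1-W_{t-1}-L_t)_+. \tag{3}$$

Algorithm 1 follows a random point of the work brought by step $J$, with the newest work served first. If that point is served by step $T$, all updates are kept. Otherwise the algorithm samples a new continuation, weighted to fill the idle capacity.

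**Algorithm 1: StandIn**

*Phase 1: Scan a random window.*

1. Draw $U$ uniformly from $(0,1)$. Set $t\leftarrow J$ and $\Delta\leftarrow UL_J-1$.
2. While $0<\Delta<\infty$ and $t<T$, set $t\leftarrow t+1$ and $\Delta\leftarrow\Delta+L_t-1$.
3. If $\Delta\le0$, replace $S_J$ by a uniformly random $S_J(c)$ that produces $y_J$, and return.

*Phase 2: Resample.*

4. Compute $L_1,\dots,L_{J-1}$. Let $u$ be the largest index below $J$ with $W_u=0$.
5. Keep steps $1,\dots,u$. Generate fresh steps without $z$, continuing (3), until the backlog is again zero or step $T$ is complete.
6. If the backlog returned to zero at step $t$, accept with probability $I_t$. If it did not, or the trial is rejected, repeat line 5.
7. Extend the accepted trial to step $T$ with fresh steps, and return.

A fresh step draws a uniform pool from the retained samples outside earlier pools, draws a uniform selector, and applies (1).

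**Deferred Re-Learning.** On return, the pools are discarded. Retained samples absent from the new log rejoin the unseen data, from which later batches are drawn. The exactness guarantee covers this reassignment.

### 4.3. Random-Weight Variant

The counts in (2) can be expensive. If training may be changed, we can instead use

$$y_t=\sum_{j=1}^B w_jg_j+\sigma\xi,\qquad w_j\sim\mathcal N(1,s^2),\quad \xi\sim\mathcal N(0,I_p). \tag{4}$$

Here $g_1,\dots,g_B\in\mathbb R^p$ are the batch gradients, $0<s\le1$, and $\sigma\ge0$. The weights and $\xi$ are independent, fresh at each step, and not stored. The update is unbiased, with added variance $s^2\sum_j\|g_j\|^2+\sigma^2p$.

For this learner we run Algorithm 1 with $m=1$. The ratio $L_t$ becomes a likelihood ratio of two Gaussian laws.

## 5. Theoretical Analysis

We state the guarantees here and prove them in Appendix A.

### 5.1. Coupling Guarantee

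Consider a process $X=(X_1,\dots,X_T)$ on standard Borel spaces, with ordinary kernels $\mu_t(\cdot\mid x_{<t})$ and altered kernels $\nu_t(\cdot\mid x_{<t})$. Let $Q$ use the ordinary kernel at every step. Let $P_t$ use the altered kernel at step $t$ only.

Set $L_t=d\nu_t/d\mu_t$, with value $\infty$ on a $\mu_t$-null set that carries the singular part of $\nu_t$. Define

$$A_t=\sum_{k\le t}(L_k-1),\qquad \Lambda=\mathbb E_Q\max_{0\le t\le T}(-A_t),\qquad V=\sum_t\mathbb E_Q\,\mathrm{Hel}^2(\mu_t,\nu_t).$$

In this abstract setting, line 3 of Algorithm 1 returns $X$, and fresh steps are drawn from $\mu_t$.

**Theorem 5.1** (Queue coupling). *Let $J$ be uniform on $[T]$ and let $X\sim P_J$.*

1. *Algorithm 1 terminates almost surely, and its output has law $Q$.*
2. *It enters Phase 2 with probability $\Lambda/T$. In expectation, it evaluates at most $2+2\Lambda$ ratios and draws at most $1+\Lambda$ fresh steps.*
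3. *$\Lambda\le V+4\sqrt V\le3V+2$.*
4. *If $\rho=\mathrm{TV}(\frac1T\sum_tP_t,\,Q)$, then $\rho\le\Lambda/T\le\rho\,(1+\ln(1/\rho))$, where the right side is $0$ when $\rho=0$.*

Any procedure with output law $Q$ must change $X$ with probability at least $\rho$.

### 5.2. Exact Unlearning of Unmodified Training

**Theorem 5.2** (Main theorem). *For every learner of the form (1) and every $n=TB<N$, StandIn unlearns exactly. Let $\gamma=\max\{1,n/(N-n)\}$, and let $z$ be uniform in $D$ and independent of the run. Even conditional on $z$ having been used, the expected number of oracle calls is at most*

$$15B+30\gamma\mathcal H.$$

*The probability that any update changes is at most $(2B+6\gamma\mathcal H)/n$.*

The queue is what makes this bound linear in $\mathcal H$. With a coupling of step $J$ alone, the same entropy estimate bounds the replay probability only by $O(\sqrt{\gamma\mathcal H/n})$.

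**Corollary 5.3** (Short updates). *If each update takes at most $2^b$ values, a variant of StandIn is exact and has average oracle cost $O(B+\gamma\mathcal H)$. It evaluates each ratio with $2^{b+1}T$ applications of $F_t$ to cached gradients. It therefore runs in expected polynomial time when $b=O(\log N)$ and the learner's maps run in polynomial time.*

**Corollary 5.4** (Late requests). *Given a known bound $h\ge\mathcal H$, exact unlearning is possible for every $n<N$ at average oracle cost $O(B+\sqrt{Nh})$.*

### 5.3. Data-Dependent Subspace Noise

For the learner (4), let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of $\sum_jg_jg_j^\top$ at step $t$. Define the effective dimension

$$d_t=\sum_k\frac{\lambda_k}{\lambda_k+\sigma^2/s^2}.$$

**Theorem 5.5** (Random weights). *For the learner (4), with any loss, any optimizer and $n<N$, StandIn unlearns exactly. Averaged over a uniform $z$, its expected number of oracle calls is at most*

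$$15B+\frac{150}{s^2}\sum_{t\le T}\mathbb E\,d_t .$$

*Each ratio takes $O(B^2p)$ operations in exact real arithmetic.*

For example, suppose the gradients at each parameter value span at most $r$ dimensions. The subspace may be unknown and may move during training. With $s=1$, $\sigma=0$ and $B=\Theta(\sqrt{rn})$, the average cost is $O(\sqrt{rn})$, independent of $p$.

### 5.4. Lower Bound

**Theorem 5.6** (The entropy term is necessary). *Let $B\ge2$, let $T\ge256$ be even, and let $N=2TB$. Let $M$ and $k$ be integers with $T\le M\le N$ and $1\le k\le N/4$. There is a distribution over smooth losses, with gradients and Hessians bounded by absolute constants, such that plain mini-batch SGD with step size $B$ satisfies the following.*

1. *On $D$ and on every subset of size at least $n$, its updates have entropy $\mathcal H\le M\log_2N$.*
2. *Suppose an algorithm outputs a $(1,1/4)$-certified $T$-step model after each request, for each of these losses and each fixed request sequence. On $k$ uniformly random distinct requests, revealed one at a time, it makes at least $kM/512$ oracle calls in expectation.*

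*The count includes training and preprocessing. Storage and other computation are unrestricted, and a call may return all derivatives of one sample's loss at one point.*

On these instances, training followed by StandIn uses $n+O(k(B+M\log N))$ expected calls. For $M\ge B$ and $k=N/4$, the two bounds match up to a factor $O(\log N)$.

## 6. Capability and Efficiency Comparison

Table 1 compares proved guarantees. We report no experiments.

*Table 1.* StandIn's costs are averaged over the deleted sample. Its first row assumes that a constant fraction of the data is unseen.

| Method | Added noise | Assumption on the loss | Guarantee | Oracle calls |
|---|---|---|---|---|
| Rollback | None | None | Exact | $O(n)$ |
| LMCleaner, window $K$ | Gaussian, at deletion | Smooth, strongly convex | $(\varepsilon,\delta)$, noisy reference | $O(KB)$ Hessian-vector products |
| Ullah and Arora | Isotropic, scale $\tilde O(1/\rho)$ | Bounded sensitivity | Exact | $\tilde O(\rho n)$ |
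| **StandIn** | None | None | Exact | $O(B+\mathcal H)$ |
| **StandIn**, $s=1$, $\sigma=0$ | In the batch's gradient span | None | Exact | $O(B+\sum_t\mathbb E d_t)$ |

## 7. Conclusion

Exact online unlearning does not require influence to decay. For single-pass training with ample unseen data, the average oracle cost is at most a constant times the batch size plus the entropy of the updates. The entropy term cannot be improved in general by more than a logarithm.

## Impact Statement

StandIn usually leaves the model unchanged when updates have low entropy. Its guarantee concerns the distribution of the whole procedure, so an auditor must check that the procedure was followed. It should not be used to repair a model when the request was prompted by that model's own behavior.

# A. Detailed Theoretical Analysis

## A.1. Proof of Theorem 5.1

Under $Q$, all ratios are finite almost surely. Induction on (3) gives

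$$W_t=A_t-\min_{0\le k\le t}A_k=A_t+\sum_{k\le t}I_k. \tag{5}$$

Hence $\Lambda=\mathbb E_Q\sum_tI_t$.

Let $\omega_t=1-\mathbb E_Q[L_t\mid X_{<t}]\ge0$ be the singular mass of $\nu_t$. Then $A_t+\sum_{k\le t}\omega_k$ is a $Q$-martingale. On the event $L_J<\infty$, the input has joint measure

$$\Pr[J=j,\ X\in dx]=\tfrac1TL_j(x)\,Q(dx). \tag{6}$$

**Step 1: Phase 1.** Fix a path with finite ratios and fix $t$. For $0\le j\le t$, put $a_j=\min_{j\le k\le t}A_k$.

Starting from $J=j\ge1$, the variable $\Delta$ stays positive through step $t$ exactly when $UL_j>1+A_j-a_j$. This threshold is at least $1$. Therefore

$$L_j\Pr_U[\Delta\text{ stays positive through }t]=(L_j-1-A_j+a_j)_+=(a_j-A_{j-1})_+=a_j-a_{j-1}. \tag{7}$$

The sum over $1\le j\le t$ telescopes to $a_t-a_0=W_t$.

Take $t=T$ and use (6). The paths that enter Phase 2 with $L_J<\infty$ have measure $\frac1TW_T\,Q(dx)$. The paths returned by Phase 1 have measure

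$$\frac1T\Big(\sum_tL_t-W_T\Big)Q(dx). \tag{8}$$

**Step 2: The restart point.** Fix $u<T$ and a prefix $x_{\le u}$ with $W_u=0$. Under a $Q$-continuation, let $u^+$ be the next zero of $W$, with $u^+=\infty$ if there is none by step $T$. One trial in lines 5–6 is accepted with probability

$$\pi(x_{\le u})=\mathbb E_Q\big[I_{u^+}\mathbf 1\{u^+\le T\}\mid x_{\le u}\big].$$

The increment $A_{u^+\wedge T}-A_u$ equals $-I_{u^+}$ if $u^+\le T$, and equals $W_T$ otherwise. Optional stopping gives

$$\pi(x_{\le u})=\mathbb E_Q\Big[W_T\mathbf 1\{u^+>T\}+\sum_{u<t\le u^+\wedge T}\omega_t\ \Big|\ x_{\le u}\Big]. \tag{9}$$

The two terms correspond to the two ways of entering Phase 2.

- Suppose $L_J<\infty$. By (7), entry implies $A_k>A_{J-1}$, and hence $W_k>0$, for all $k\ge J$. So line 4 selects the last zero of $W$ on the whole path. By Step 1, this case contributes the first term.
- Suppose $J=t$ and $L_t=\infty$. The prefix $X_{<t}$ has its law under $Q$, and the singular event has conditional probability $\omega_t$. Line 4 selects $u$ exactly when $W_u=0$ and $u<t\le u^+$. This case contributes the second term.

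Consequently,

$$\Pr[\text{Phase 2 restarts at }u,\ X_{\le u}\in dx_{\le u}]=\tfrac1T\mathbf 1\{W_u=0\}\,\pi(x_{\le u})\,Q(dx_{\le u}). \tag{10}$$

In particular, $\pi>0$ almost surely on entry, so the loop terminates.

**Step 3: The output law.** Given the restart prefix, lines 5–7 produce a path with law

$$\frac{I_{u^+}\mathbf 1\{u^+\le T\}}{\pi(x_{\le u})}\,Q(dx\mid x_{\le u}).$$

Multiply by (10) and sum over $u$. Each $t$ with $I_t>0$ is the next zero after exactly one zero $u$. Thus Phase 2 outputs the measure

$$\frac1T\Big(\sum_tI_t\Big)Q(dx), \tag{11}$$

whose mass is $\Lambda/T$. By (5), $\sum_tL_t-W_T+\sum_tI_t=T$. The measures (8) and (11) therefore sum to $Q$.

**Step 4: Cost.** By (5) and $\mathbb E_QA_t\le0$, we have $\mathbb E_QW_t\le\Lambda$. By Step 1, the expected number of ratios in Phase 1 is

$$1+\frac1T\sum_{t<T}\mathbb E_QW_t\le1+\Lambda.$$

Line 4 evaluates at most $T$ ratios, and line 7 draws at most $T$ steps. Both occur with probability $\Lambda/T$.

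By Wald's identity, the trials from a given prefix have expected total length $\mathbb E_Q[(u^+\wedge T)-u\mid x_{\le u}]/\pi(x_{\le u})$. Integrating against (10) cancels $\pi$ and gives at most

$$\frac1T\,\mathbb E_Q\sum_{u<T}\mathbf 1\{W_u=0\}\big((u^+\wedge T)-u\big)=1,$$

because the intervals $(u,u^+\wedge T]$ partition $(0,T]$. Each trial step needs one draw and one ratio. This proves part 2.

**Step 5: Bounds on $\Lambda$.** We have $1-L_t\le2(1-\sqrt{L_t})$. Given the past, the right side has mean $\mathrm{Hel}^2(\mu_t,\nu_t)$ and second moment at most $4\,\mathrm{Hel}^2(\mu_t,\nu_t)$. Hence

$$-A_t\le\sum_{k\le T}\mathrm{Hel}^2(\mu_k,\nu_k)+Z_t$$

for a martingale $Z$ with $Z_0=0$ and $\mathbb EZ_T^2\le4V$. Doob's $L^2$ inequality gives $\Lambda\le V+4\sqrt V$. Since $4\sqrt V\le2V+2$, part 3 follows.

Finally, $\rho=\mathbb E_Q(1-\frac1T\sum_tL_t)_+=\mathbb E_Q(-A_T)_+/T$, so $\rho T\le\Lambda$. The process $(-A_t)_+$ is a submartingale bounded by $T$. Doob's maximal inequality gives

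$$\Lambda\le\int_0^T\min\{1,\rho T/x\}\,dx=\rho T\,(1+\ln(1/\rho)).\qquad\square$$

## A.2. Proof of Theorem 5.2

Conditional on $z$ being unused, the used samples form a uniform ordered $n$-tuple of distinct elements of $D'=D\setminus\{z\}$. This is the retraining law. Now condition on $z$ being used, and on $i$ and $C$. The step $J$ is still uniform.

**Step 1: Reduction to the coupling.** Let $X_t$ consist of the pool and the update at step $t$. Both kernels first draw a uniform pool of $B+m-1$ distinct samples from $D'$, avoiding earlier pools, and a hidden uniform selector $c_t$. The kernel $\mu_t$ computes the update from $S_t(c_t)$, while $\nu_t$ computes it from $S_t^z(c_t)$. Their likelihood ratio is (2).

For the analysis, draw all pools in advance. This has the same law as drawing them on demand. The logged samples other than $z$, together with the new samples, form a uniform tuple of distinct elements of $D'$. The random order within each pair makes the true selectors uniform and independent of the pools. Hence $X\sim P_J$, and by Theorem 5.1 the output pools and updates have law $Q$.

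**Step 2: The batches.** Under $Q$, given all pools and updates, the selectors are independent. Each $c_t$ is uniform on $\{c:S_t(c)\text{ produces }y_t\}$. Under $P_J$ the same holds at every $t\ne J$, and it also holds for freshly generated steps.

The algorithm's decisions depend only on $J$, pools, updates and independent coins, so they preserve these conditional laws. Phase 1 redraws $c_J$ from the required law, and Phase 2 discards step $J$.

The output pools, updates and selectors therefore have their joint law under $Q$. Under that law, the selected batches form a uniform ordered $n$-tuple of distinct elements of $D'$, and the updates obey (1). This is $\mathcal R(D')$.

**Step 3: The entropy bound.** We use an inequality from Bar-Yossef et al. (2004). If $c$ is a uniform bit and $Y$ has law $\mu$ given $c=0$ and law $\nu$ given $c=1$, then

$$\mathrm{Hel}^2(\mu,\nu)\le2\,\mathrm I(c;Y), \tag{12}$$

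where mutual information is measured in bits.

Fix $t$ and $C$, and consider the following experiment on $D$. Run $t-1$ training steps. From the unused samples, draw a full pool $\Pi$, with a pair at every position in $C$ and one sample at each other position. Select a batch using uniform bits $c\in\{0,1\}^C$, and let $Y$ be its update.

Then $(y_{<t},Y)$ has the law of $y_{\le t}$ under $\mathcal R(D)$. The bits are independent given $(y_{<t},\Pi)$, so

$$\sum_{i\in C}\mathrm I(c_i;Y\mid y_{<t},\Pi)\le \mathrm I(c;Y\mid y_{<t},\Pi)\le \mathrm H(y_t\mid y_{<t}). \tag{13}$$

Now let $z$ be uniform in $D$. It remains uniform given that it is used, and it is independent of $(i,C)$. Under $Q$, complete the pool at step $t$ by adding $z$ as the second sample at position $i$. The earlier batches and this completed pool form a uniform tuple of distinct elements of $D$. They therefore have the law of the experiment above, for every $i\in C$.

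Given $(y_{<t},\Pi)$, the update laws under $\mu_t$ and $\nu_t$ are the laws of $Y$ given $c_i=0$ and $c_i=1$. The two kernels have the same pool marginal, so their squared Hellinger distance is the average of the conditional ones. Also, $i$ is uniform in $C$ given $C$. Combining (12), (13) and the chain rule for entropy gives

$$\mathbb E_{z,i,C}\,V\le\frac2m\sum_t\mathrm H(y_t\mid y_{<t})=\frac{2\mathcal H}{m}\le\frac{2\gamma\mathcal H}{B}. \tag{14}$$

**Step 4: Cost.** A ratio costs at most $2B$ calls, and a fresh step costs at most $B$. Line 3 uses cached gradients. By Theorem 5.1, the expected cost is at most

$$2B(2+2\Lambda)+B(1+\Lambda)=5B(1+\Lambda)\le15B(1+V). \tag{15}$$

Phase 2 has probability at most $(3V+2)/T$. Averaging with (14) proves both bounds. $\square$

## A.3. Proofs of Corollaries 5.3 and 5.4

**Corollary 5.3.** Add to each pool a list of $R=2^bT$ independent uniform selectors. The hidden variable is now a uniform index into that list. For a logged step, put the true selector at a uniform index and draw the other entries afresh. Count over list entries in (2), and choose among list entries in line 3. Steps 1–2 of Appendix A.2 apply unchanged, so the variant is exact.

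Given the history and the samples in the pool, let $\mu,\nu$ be the original update laws. The new laws $\hat\mu,\hat\nu$ are their empirical versions from $R$ independent draws. We have

$$\mathbb E\,\mathrm{Hel}^2(\hat\mu,\mu)\le\sum_{y:\mu(y)>0}\frac{\mathrm{Var}\,\hat\mu(y)}{\mu(y)}\le\frac{2^b}{R}=\frac1T,$$

and likewise for $\nu$. The triangle inequality gives

$$\mathbb E\,\mathrm{Hel}^2(\hat\mu,\hat\nu)\le3\,\mathrm{Hel}^2(\mu,\nu)+6/T.$$

Thus $V$ becomes at most $3V+6$, and (14)–(15) give the oracle bound. Since $\Lambda\le T$, the expected number of ratios and fresh steps is $O(T)$ for every request. This gives the time bound. $\square$

**Corollary 5.4.** Let $r=\max\{1,\lceil\sqrt{Nh}/B\rceil\}$. If $r\ge T$, retrain at cost $n\le rB$.

Otherwise discard the last $r$ steps, apply Theorem 5.2 to the prefix, and train for $r$ fresh steps. The result is exact. The prefix has entropy at most $h$ and leaves at least $rB$ samples unseen. The average cost is $O(rB+hN/(rB))=O(B+\sqrt{Nh})$. $\square$

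## A.4. Proof of Theorem 5.5

With $m=1$ there are no selectors. The reduction in Appendix A.2 applies, with each kernel drawing its update by (4). This proves exactness.

Fix the history and the pool. Let $g$ be the gradient of $z$, and let $g'$ be the gradient of the pool's sample at position $i$. Put

$$\bar g=\sum_{j\ne i}g_j,\qquad \Sigma=s^2\sum_{j\ne i}g_jg_j^\top+\sigma^2I.$$

The two update laws are

$$\nu=\mathcal N(\bar g+g,\ \Sigma+s^2gg^\top),\qquad \mu=\mathcal N(\bar g+g',\ \Sigma+s^2g'g'^\top).$$

They differ only within the span of the $B+1$ gradients. They are equivalent if their affine supports agree, and mutually singular otherwise. Linear algebra in that span evaluates the ratio in $O(B^2p)$ operations.

Compare $\nu$ with $\mu_0=\mathcal N(\bar g,\Sigma)$. Define the leverage score

$$\tau=s^2g^\top(\Sigma+s^2gg^\top)^+g.$$

If $g$ is outside the range of $\Sigma$, then $\tau=1$ and $\mathrm{Hel}^2(\nu,\mu_0)\le2$.

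Otherwise let $a^2=g^\top\Sigma^+g$ and $v=1+s^2a^2$, so that $\tau=s^2a^2/v=1-1/v$. Whitening reduces the comparison to $\mathcal N(a,v)$ against $\mathcal N(0,1)$. Their Hellinger affinity is

$$\sqrt{\frac{2\sqrt v}{1+v}}\;e^{-a^2/(4(1+v))}\ \ge\ (1-\tau)^{1/4}e^{-\tau/(4s^2)}\ \ge\ 1-\tau-\frac{\tau}{4s^2}.$$

In both cases, $\mathrm{Hel}^2(\nu,\mu_0)\le5\tau/(2s^2)$. The same holds for $\mu$ with the leverage score $\tau'$ of $g'$. Hence

$$\mathrm{Hel}^2(\mu,\nu)\le5(\tau+\tau')/s^2.$$

The leverage scores of a batch sum to its effective dimension. When $z$ is uniform, the history together with either version of the batch has the same law as in a run on $D$. Since $i$ is uniform, $\mathbb E\tau=\mathbb E\tau'=\mathbb Ed_t/B$. Thus

$$\mathbb EV\le\frac{10}{s^2B}\sum_t\mathbb Ed_t,$$

and (15) completes the proof. $\square$

## A.5. Proof of Theorem 5.6

**Step 1: The losses.** Call $M$ fixed samples *active*. The parameter vector has one clock coordinate and $T$ blocks. Each block has a coordinate for every active sample, a count coordinate, and a key coordinate.

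A point $v\in\mathbb Z^p$ has *depth* $t$ if its clock equals $tB$. Write $v|_t$ for the point obtained by setting the clock to $tB$ and zeroing all blocks after block $t$.

For each point $v$ of depth $t-1$, where $t\in[T]$, draw a uniform key $\kappa(v)\in\{1,\dots,2^{16}\}$. For each sample $z$, draw a flag $\phi(z,v)\sim\mathrm{Bernoulli}(1/B)$. All these draws are independent. Let $G(z,v)$ be zero except for:

- a $1$ in the clock coordinate;
- a $1$ in the coordinate of $z$ in block $t$, if $z$ is active;
- the pair $\phi(z,v)\cdot(1,\kappa(v))$ in the count and key coordinates of block $t$.

Let $\psi$ be a fixed smooth function equal to $1$ near zero and to $0$ on $[1/9,\infty)$. Set

$$\ell(z;\theta)=-\sum_v\psi(\|\theta-v\|^2)\,\langle G(z,v),\theta-v\rangle .$$

The terms have disjoint supports, and $\|G\|$ is bounded by an absolute constant. So are the gradient and the operator norm of the Hessian. An oracle call depends on at most one vector $G(z,v)$, and we let it reveal that vector in full.

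Starting from zero, SGD with step size $B$ adds $\sum_{z\in S_t}G(z,\theta^{[t-1]})$ at step $t$. In particular, $\theta^{[t]}=\theta^{[T]}|_t$.

For a fixed loss, the updates are determined by the step, if any, at which each active sample is used, and by the $T$ flag counts. Therefore

$$\mathcal H\le M\log_2(T+1)+T\log_2(B+1)\le M\log_2N.$$

**Step 2: What an output must contain.** For a point $u$ of depth $T/2$, let $\mathrm{Act}(u)$ be the set of active samples with a nonzero coordinate in its first $T/2$ blocks. After $j$ requests, call $\theta\in\mathbb Z^p$ *valid* if both conditions hold:

- The set $\mathrm{Act}(\theta|_{T/2})$ has at least $M/8$ elements and contains no deleted sample.
- At least $T/8$ blocks $t>T/2$ have a count $c\ge1$ and key entry $c\,\kappa(\theta|_{t-1})$.

Consider retraining, averaged over the loss and the requests. Its first half uses a uniform subset of $N/4$ samples, none of them deleted. By Hoeffding's inequality for sampling without replacement, the first condition fails with probability at most $e^{-M/32}$.

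Each step visits a new depth, so it independently contains a flag with probability $1-(1-1/B)^B\ge1/2$. The second condition therefore fails with probability at most $e^{-T/16}$.

Apply the certificate for each fixed loss and request sequence, and then average. The algorithm's $j$-th output is invalid with probability at most

$$e\,(e^{-8}+e^{-16})+1/4<0.26.$$

**Step 3: Keys must be found.** Call $v$ *opened* once a call has revealed some $\phi(z,v)=1$. Given the algorithm's view, the keys of unopened points are independent and uniform.

Suppose an output $\theta$ is valid, but fewer than $T/16$ of the points $\theta|_{t-1}$ with $t>T/2$ are opened. Then it has guessed at least $T/16$ unopened keys. A union bound over sets of blocks shows that this has probability at most $2^{T/2}(2^{16})^{-T/16}=2^{-T/2}$.

Call a point $u$ of depth $T/2$ a *witness* once $|\mathrm{Act}(u)|\ge M/8$ and at least $T/16$ opened points $v$ of depth at least $T/2$ satisfy $v|_{T/2}=u$. It is *live* while $\mathrm{Act}(u)$ contains no deleted sample. We have shown that, at each of the $k$ outputs, a live witness exists with probability at least $1/2$.

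**Step 4: Counting witnesses.** Let $q$ be the expected total number of calls. Each call reveals at most one new flag, which equals $1$ with conditional probability $1/B$. The expected number of opened points is thus at most $q/B$. Each opened point counts toward at most one witness. So the expected number of witnesses is at most $16q/(BT)$.

Given the past, the next request kills any particular live witness with probability at least $M/(8N)$. From its creation onward, a witness is therefore live for at most $8N/M$ outputs in conditional expectation. Summing over witnesses in order of creation gives

$$\frac k2\le\frac{16q}{BT}\cdot\frac{8N}{M}=\frac{256\,q}{M}.$$

Hence $q\ge kM/512$. $\square$

# B. Limitations and Future Work

First, the cost bounds are expectations averaged over the deleted sample. A sample that the updates identify is still removed exactly, but removing it may require a full replay.

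Second, the identity and timing of requests must be independent of the run. We give no guarantee for requests triggered by a detector that inspects the model, or against an observer who sees the log both before and after deletion.

Third, our algorithm for unmodified training takes exponential time for long updates. Keeping an update requires a second batch that produces it, which is a collision-finding problem. Random weights avoid this, but they change training and give a saving only when the effective dimension is well below $B$.

Fourth, we treat a single pass, and the lower bound uses constructed losses with a large step size. It remains open to handle several epochs, to close the logarithmic gap, and to obtain cost $O(B+\mathcal H)$ when almost no data remains unseen.
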